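\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\Bbbk}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\LARGE \bf Identifying arbitrarily intermittent edge disconnections from one agent of a strongly connected consensus network with generic gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete-time consensus network of $N$ agents whose edges may fail and recover at every step, in an arbitrary way. The graph stays strongly connected and belongs to a known, finite or countable, family. The initial state is unknown, and only one agent is measured, without noise. For almost every choice of the (known) individual gains of the agents, we prove that the sequence of graphs can be identified if and only if no two candidate Laplacians have the same principal minors. When this holds, for almost every initial state the graph at each step is determined by $N+1$ consecutive samples, which is optimal. For \emph{every} non-consensus initial state, the graph and the whole state are determined, with delay at most $36N^6$, at all instants except at most $36N^{11}$ over the infinite time horizon. The condition on the minors holds for all undirected graphs, for directed graphs that miss at most one edge at a time, and for any number of missing edges in directed graphs with generic weights. An example shows that, for special gains, discernibility of the permanent faults does not suffice to identify the intermittent ones.
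\end{abstract}

\section{Introduction}

Linear consensus protocols keep working when some communication links fail, as long as the network remains sufficiently connected \cite{OlfatiMurray,RenBeard}. This robustness also hides the failures: the agents still agree, but in general on a different value. It is therefore important to know whether the failed links can be located by watching a few agents.

One approach treats the effect of a fault as an unknown additive signal \cite{Pasqualetti,Sundaram}. It allows for any time behaviour of the fault, but it needs many sensors. For instance, a linear system with two unknown inputs and one output is never left invertible, so two additive faults can mask each other forever from a single sensor.

A second approach exploits the structure of a topology change, and compares the time-invariant networks that are active before and after it. Battistelli and Tesi \cite{BattistelliTesi} characterised discernibility of two such networks. Parlangeli and Valcher \cite{PV} adapted the notion to directed consensus networks, by requiring that the fault be visible from every state that is not already a consensus. They characterised this property for a single edge disconnection, and gave spectral conditions under which the edge can be identified. Fattore and Valcher \cite{FV} have recently treated higher-order homogeneous agents. Graph conditions for detection and isolation appear in \cite{Rahimian} and in \cite{Zhang}. The latter deals with generic weights and asks that the fault be visible from some, and hence from almost every, initial state.

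It is argued in \cite{PV} that the additive model is conservative for edge disconnections, because it ignores how the fault signal depends on the state. The same paper notes that faults may be intermittent or deliberate, and sets the goal of finding necessary and sufficient conditions for identifying faults of every kind. However, a comparison of time-invariant networks applies only if each configuration lasts long enough. An opponent who knows the state, and may cut and restore different edges at every step, has a number of strategies that grows exponentially with time, and may try to cancel each disconnection by later ones. Can such an opponent hide from one sensor, as an additive fault can?

This is a mode observability problem for a switched system without dwell time. The general theory \cite{Vidal,BabaaliPath,BabaaliMode} provides rank tests indexed by mode sequences, whose number is in general exponential unless the switches are well separated \cite{Elhamifar}. Such tests do not tell which networks pass them. Structural results for multi-agent systems with switching topology \cite{Liu} regard the switching as a design choice. Data-based identification of switching networks is studied in \cite{Sun,Wang}. The method of \cite{Wang} allows short dwell times, and uses the full state, an exciting input and known switching instants.

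In this paper we show that the opponent cannot hide, provided that the graph is strongly connected at each step, measurements are exact, and each agent uses its own generic coupling gain. Under these assumptions, Theorem \ref{main} proves that four properties of a family of candidate graphs are equivalent:
\begin{itemize}
\item the Laplacians have distinct lists of principal minors;
\item the time-invariant networks are pairwise discernible from one agent, in the sense of \cite{PV};
\item for almost every initial state and every switching sequence, $N+1$ samples of that agent determine the graph that was active at the first of them;
\item for every non-consensus initial state and every switching sequence, that agent's samples determine the graph and the state, with polynomial delay, at all but polynomially many instants.
\end{itemize}
The last property is the main contribution. Its bounds depend on $N$ only, and not on the horizon, the number of candidate graphs, or the number and frequency of the faults. Some exceptional instants are unavoidable, since cutting an edge whose two agents momentarily agree has no effect. For the model of \cite{PV}, which has a common gain, the conclusions hold for almost all weights on any strongly connected directed graph, with any number of simultaneous disconnections that preserve strong connectivity (Corollary \ref{common}). These are uniqueness results. We do not provide an efficient algorithm or a noise margin.

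The proof has two parts. First, two trajectories with the same output must pass through the same state within polynomial time. Second, a non-consensus trajectory has at most $N^5$ instants at which another trajectory with the same output can join it.

Section II introduces the model. Section III studies observability under arbitrary switching. Section IV contains the main theorem, and Section V applies it to edge disconnections. Section VI gives an example. A degree estimate used in both parts of the proof is in the Appendix.

\smallskip
\noindent{\bf Notation.}
For integers $i\le j$, $[i,j]$ is the set $\{i,\dots,j\}$. The canonical vectors are $\e_i$, the vector of ones is $\one$, and $\langle\one\rangle$ is its span. $L[I,I']$ is the submatrix of $L$ with rows in $I$ and columns in $I'$, and $L[I]:=L[I,I]$. Subvectors are denoted likewise, and all entries keep their original indices. The numbers $\det L[I]$ are the \emph{principal minors} of $L$. They are \emph{proper} if $I$ is not the whole index set. Two matrices \emph{have the same principal minors} if these numbers agree for every $I$. The adjugate of $A$ is $\adj A$.

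For an index set $S$ with complement $S^c$, we write
$$L^S:=L[S]-L[S,S^c]\,L[S^c]^{-1}L[S^c,S]$$
for the Schur complement, and $L/m$ when $S^c=\{m\}$. For Laplacians this is known as Kron reduction \cite{Kron}. If $m\notin S$, then $(L/m)^S=L^S$.

In a weighted directed graph on $[1,N]$ without self-loops, the edge $(j,i)$ carries information from $j$ to $i$ and has weight $w_{ij}>0$. The \emph{Laplacian} is $\sum_{(j,i)}w_{ij}\e_i(\e_i-\e_j)^\top$, the sum being over the edges. The degree of a polynomial vector is the largest degree of its entries.

\section{Problem setup}

Consider $N\ge3$ agents, and set $n:=N-1$ and $J:=[2,N]$. Let $\LL$ be a finite or countable family of Laplacians on $[1,N]$. Typically, $\LL$ consists of a nominal Laplacian and of those obtained by removing some of its edges. Agent $i$ runs the nearest neighbour protocol with gain $\kappa_i>0$, and one arbitrarily chosen agent, labelled $1$, is measured. With $K:=\diag(\kappa_1,\dots,\kappa_N)$ and $A_L:=I_N-KL$, the network is
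\begin{equation}\label{sys}
\x(t+1)=A_{L_t}\x(t),\qquad y(t)=x_1(t),\qquad L_t\in\LL .
\end{equation}
The monitor knows $\LL$ and $K$, but neither $\x(0)$ nor the sequence $L_t$, which is unconstrained. A \emph{trajectory} on a time interval is a sequence $(L_t,\x(t))$ satisfying \eqref{sys} there. Objects that refer to a second trajectory carry a prime. Let $\kk\subset\R$ be the field generated by the entries of the matrices in $\LL$.

\smallskip
\noindent{\bf Assumption 1.} {\em Each $L\in\LL$ is the Laplacian of a strongly connected graph.}

\smallskip
\noindent{\bf Assumption 2.} {\em The gains $\kappa=(\kappa_1,\dots,\kappa_N)$ are algebraically independent over $\kk$.}

\smallskip
Both assumptions are in force in Sections III--IV and in the Appendix. Since $\kk$ is countable, Assumption 2 holds for Lebesgue almost every $\kappa$. For finite $\LL$ it is compatible with the usual bounds $\kappa_i[L]_{ii}<1$, which ensure consensus \cite{RenBeard} but will not be needed. It allows us to treat the real numbers in $\kk(\kappa)$ as rational functions of $N$ indeterminates. We let $\F_m$ be the field generated over $\kk$ by all the gains except $\kappa_m$.

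\begin{definition}
Two Laplacians $L,L'$ are {\em discernible from agent $1$} \cite{PV} if there are no $\x\notin\langle\one\rangle$ and $\x'\in\R^N$ such that $\e_1^\top A_L^t\x=\e_1^\top A_{L'}^t\x'$ for all $t\ge0$.
\end{definition}

\begin{definition}
Given a trajectory on $\mathbb{Z}_+$ and an integer $W\ge1$, an instant $t$ is {\em $W$-ambiguous} if some trajectory on $[t,t+W]$ has the same output on that interval and satisfies $(L'_t,\x'(t))\ne(L_t,\x(t))$.
\end{definition}

Thus, at an instant that is not $W$-ambiguous, the samples $y(t),\dots,y(t+W)$ determine both the graph and the state.

We call a square matrix $L$ over $\kk$ \emph{regular} if $L\one=0$ and all its proper principal minors are nonzero. The members of $\LL$ are irreducible singular M-matrices, and hence regular \cite[Ch.~6, Thm.~4.16]{Berman}. If $L$ is regular, so is $L/m$, because $(L/m)\one=0$ and $\det (L/m)[I]=\det L[I\cup\{m\}]/[L]_{mm}$. Writing $\kappa^I:=\prod_{i\in I}\kappa_i$, set
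\begin{equation}\label{chi}
\chi_L:=\det A_L=\sum_{I\subseteq[1,N]}(-1)^{|I|}\kappa^I\det L[I].
\end{equation}
Then $\chi_L=\chi_{L'}$ if and only if $L$ and $L'$ have the same principal minors. The constant term of $\chi_L$ is $1$, so $A_L$ is nonsingular.

The \emph{disagreement} $\xi:=(x_j-x_1)_{j\in J}$ obeys
\begin{equation}\label{dis}
\begin{split}
\xi(t+1)&=D_{L_t}\xi(t),\\
D_L&:=I_n-K[J]L[J]+\kappa_1\one\, L[1,J].
\end{split}
\end{equation}
The matrix $D_L$ represents $A_L$ modulo $\langle\one\rangle$, so $\det D_L=\chi_L$. In particular, a trajectory that starts outside $\langle\one\rangle$ never enters it. We abbreviate $A_t:=A_{L_t}$, $D_t:=D_{L_t}$ and $\Phi(t,s):=A_{t-1}\cdots A_s$, with $\Phi(t,t)=I_N$. Finally, we isolate the gain of the measured agent by writing
\begin{equation}\label{split}
A_t=B_t-\kappa_1\e_1\ell_t,\qquad \ell_t:=\e_1^\top L_t ,
\end{equation}
where $B_t$ and $\ell_t$ have entries in $\F_1$.

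\section{Observability under arbitrary switching}

The results of this section hold for any sequence of regular matrices. The first is an irreducibility property of a kind familiar from the study of principal minors (see \cite{Hartfiel}). We include its short proof.

\begin{lemma}\label{irr}
If $L$ is regular, then $\chi_L$ has degree one in each gain and is irreducible in $\kk[\kappa]$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{chi} and $[L]_{ii}\ne0$. Hence, in a nontrivial factorisation, the two factors involve complementary nonempty sets of variables $I$ and $I^c$. Normalise their constant terms to $1$. Setting the variables in $I^c$ to zero shows that the first factor contains $\kappa^I$, with coefficient $\pm\det L[I]\ne0$. Likewise, the second contains $\kappa^{I^c}$. So $\kappa_1\cdots\kappa_N$ appears in $\chi_L$, which contradicts $\det L=0$.
\end{proof}

Next we show that, along every switching sequence, the network is observable and reachable in $N$ steps from any agent.

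\begin{lemma}\label{obs}
For all regular $L_0,\dots,L_{N-2}$ and $m\in[1,N]$:
\begin{itemize}
\item[i)] the rows $\e_m^\top\Phi(i,0)$, $i\in[0,n]$, are linearly independent;
\item[ii)] so are the columns $\Phi(n,i)\e_m$, $i\in[0,n]$;
\item[iii)] if $L$ is regular and $\vv\in\kk^N$ is nonzero, then $\e_m^\top(\adj A_L)K\vv\ne0$ and $\vv^\top(\adj A_L)\e_m\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
i) We only use that each $L_t$ is singular and has nonzero proper principal minors. Define $r\times N$ matrices by
$$Q_1:=\e_m^\top,\qquad Q_{r+1}:=\begin{bmatrix}\e_m^\top\\ Q_rKL_{n-r}\end{bmatrix},\quad r\in[1,n].$$
The homogeneous part of degree $Nn/2$ of the determinant of the given rows is $\pm\det Q_N$. Repeated expansion along the first row and the Cauchy--Binet formula give
\begin{equation}\label{CB}
\det Q_N=\sum\pm\prod_{r=1}^{n}\kappa^{I_r}\det L_{n-r}[I_r,I_{r+1}\setminus\{m\}],
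\end{equation}
where the sum is over all sets $I_1,\dots,I_N$ with $m\in I_r$ and $|I_r|=r$.

We construct a nonzero term with $I_1\subset\dots\subset I_N$. Suppose $I=I_r$ has been chosen, with $r\le n$, and put $L=L_{n-r}$. A nonzero $\vv\in\ker L$ has no zero entry, since the proper principal minors are nonzero. From
$$\sum_{j\notin I}v_j\,L[I]^{-1}L[I,j]=-\vv[I]$$
we find $j\notin I$ such that the entry of index $m$ of $L[I]^{-1}L[I,j]$ is nonzero. By Cramer's rule, the choice $I_{r+1}=I\cup\{j\}$ makes the $r$-th factor in \eqref{CB} nonzero.

No other term has the same monomial. Indeed, suppose $(I'_r)$ gives the same monomial. Comparing the total degrees in the variables indexed by $I_s$ yields $\sum_{r=1}^n|I'_r\cap I_s|=\sum_{r=1}^n\min(r,s)$. This forces $|I'_s\cap I_s|=s$, that is, $I'_s=I_s$, for all $s\le n$. Hence $\det Q_N\ne0$.

ii) Since $KA_t^\top K^{-1}=I_N-KL_t^\top$, it suffices to apply the previous argument to $L_{N-2}^\top,\dots,L_0^\top$.

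iii) Expand $A_L^{-1}=\sum_{i\ge0}(KL)^i$ as a formal power series in $\kappa$. If $\e_m^\top A_L^{-1}K\vv=0$, then each homogeneous part $\e_m^\top(KL)^iK\vv$ vanishes. Part i), for the constant sequence $L$, then gives $\vv=0$. The second claim follows in the same way from ii).
\end{proof}

For a given switching sequence, let $\mathcal{B}_t\subset\R^{N+1}$ be the set of all vectors $(y(t),\dots,y(t+N))$ obtained as $\x(t)$ ranges over $\R^N$. By Lemma \ref{obs}, it is a hyperplane. It depends on $L_t,\dots,L_{t+n}$, but the later graphs cannot disguise the first one.

\begin{proposition}\label{first}
For any two sequences of regular matrices, $\mathcal{B}_t\subseteq\mathcal{B}'_t$ implies $\chi_{L_t}=\chi_{L'_t}$.
\end{proposition}

\begin{proof}
Take $t=0$. The two hyperplanes coincide. For $s=0,1$, let $O_s$ be the nonsingular matrix with rows $\e_1^\top\Phi(s+i,s)$, $i\in[0,n]$. The matrix $O_1A_0O_0^{-1}$ maps the first $N$ entries of each vector of $\mathcal{B}_0$ to its last $N$ entries. It is therefore determined by $\mathcal{B}_0$, and
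\begin{equation}\label{ratio}
\chi_{L_0}\frac{\det O_1}{\det O_0}=\chi_{L'_0}\frac{\det O'_1}{\det O'_0}.
\end{equation}
The difference between two consecutive rows of $O_0$ is $-\kappa_1\ell_i\Phi(i,0)$. So $\det O_0$ is $(-\kappa_1)^n$ times the determinant of the rows $\e_1^\top$ and $\ell_i\Phi(i,0)$, $i\in[0,n-1]$. By \eqref{split}, $\ell_i\Phi(i,0)$ equals $\ell_iB_{i-1}\cdots B_0$ plus a combination of the rows $\ell_j\Phi(j,0)$ with $j<i$. Hence $\det O_0\in\kappa_1^n\F_1$, and the same holds for $O_1,O'_0,O'_1$.

It follows from \eqref{ratio} that $\chi_{L_0}/\chi_{L'_0}\in\F_1$. Both polynomials are irreducible and involve $\kappa_1$, so they are proportional over $\kk$. Both have constant term $1$, so they are equal.
\end{proof}

\section{Identification from the observation of one agent}

We can now state the main result.

\begin{theorem}\label{main}
Consider the network \eqref{sys} under Assumptions 1 and 2, and set $W:=36N^6$. The following are equivalent:
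\begin{itemize}
\item[i)] no two distinct members of $\LL$ have the same principal minors;
\item[ii)] any two distinct members of $\LL$ are discernible from agent $1$;
\item[iii)] there is a set $\mathcal{N}\subset\R^N$ of measure zero such that, for every trajectory with $\x(0)\notin\mathcal{N}$ and every $t\ge0$, all trajectories on $[t,t+N]$ with the same output satisfy $L'_t=L_t$;
\item[iv)] for every trajectory on $\mathbb{Z}_+$ with $\x(0)\notin\langle\one\rangle$, the $W$-ambiguous instants are covered by at most $N^5$ intervals of $W$ instants each. In particular, there are at most $36N^{11}$ of them.
\end{itemize}
\end{theorem}

The difficult implication is i) $\Rightarrow$ iv). It rests on the two propositions in the next two subsections.

\subsection{Trajectories with the same output must meet}

In this subsection $a:=\kappa_1$ and $\F:=\F_1$, and we regard $\R$ as a vector space over $\F$. We first show that the entries of a long trajectory span a large subspace, whatever the real initial state.

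\begin{lemma}\label{dim}
Let $\xi(0),\dots,\xi(T)$ be a nonzero real solution of \eqref{dis}, and let $d$ be the dimension of the $\F$-span of all its entries. Then $T<(nd)^2$.
\end{lemma}

\begin{proof}
Collect a basis of the span in $\theta\in\R^d$, and write $\xi(t)=\Xi(t)\theta$ with $\Xi(t)\in\F^{n\times d}$. The matrix obtained by stacking all the $\Xi(t)$ has rank $d$. The linear equations
$$[\Xi(t+1)-D_t\Xi(t)]\,\eta=0,\qquad t\in[0,T-1],$$
have coefficients in $\F[a]$ of degree at most one, and admit the nonzero solution $\eta=\theta$. Their rank is thus less than $d$. By Cramer's rule they have a nonzero solution $\eta\in\F[a]^d$ of degree less than $d$. Then $\zeta(t):=\Xi(t)\eta$ is a nonzero solution of \eqref{dis} whose degree in $a$ is less than $d$ on all of $[0,T]$. Lemma \ref{growth} in the Appendix gives the bound.
\end{proof}

We use this to turn a single coincidence of outputs into the equality of two input-output maps. The mechanism resembles the use of a free spectral parameter in the theory of commuting differential operators \cite{BC}: one identity that involves the transcendental number $a$ yields many identities over $\F$.

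\begin{proposition}\label{meet}
Assume condition i) of Theorem \ref{main}. If two trajectories on $[0,W-1]$ have the same output and $\x(0)\notin\langle\one\rangle$, then $\x(t)=\x'(t)$ for some $t\in[0,W-1]$.
\end{proposition}

\begin{proof}
Set $T:=36N^4n^2$ and $q:=3N-3$, so that $T+q\le W-1$.

\emph{Step 1: a linear functional.} Let $Y$ be the $\F$-span of $y(0),\dots,y(T)$. For $j\in J$, $x_j(t+1)$ is an $\F$-linear combination of the entries of $\x(t)$. Hence all entries of $\x(0),\dots,\x(T)$ lie in the span of $Y$ and of $x_j(0)$, $j\in J$. By Lemma \ref{dim}, $\dim Y+n>6N^2$.

Let $U$ be the $\F$-span of the entries of $a^i\x(0)$ and $a^i\x'(0)$, $i\in[0,q]$. Since $x_1(0)=x'_1(0)$,
$$\dim U\le(2N-1)(3N-2)\le 6N^2-n<\dim Y .$$
So there is an $\F$-linear map $\lambda:\R\to\F$ that vanishes on $U$ but not on $a^qY$. Applying it entrywise, define
$$X_i(t):=\lambda(a^i\x(t)),\qquad X'_i(t):=\lambda(a^i\x'(t)),$$
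for $i\in[0,q+1]$. For $i\le q$, \eqref{split} gives
\begin{equation}\label{chain}
X_i(t+1)=B_tX_i(t)-\e_1\ell_tX_{i+1}(t),\quad X_i(0)=0,
\end{equation}
and similarly with primes. Moreover, $\ell_t\x(t)=(y(t)-y(t+1))/a=\ell'_t\x'(t)$. Therefore, for all $i$,
\begin{equation}\label{same}
\e_1^\top X_i(t)=\e_1^\top X'_i(t),\qquad \ell_tX_i(t)=\ell'_tX'_i(t).
\end{equation}

\emph{Step 2: staggered starting times.} Let $s$ be the first instant at which $X_q$ or $X'_q$ is nonzero. By the choice of $\lambda$, $1\le s\le T$. By \eqref{chain}, both $X_q(s)$ and $X'_q(s)$ are multiples of $\e_1$, and by \eqref{same} they are equal. Now use \eqref{chain} for $i=q-1,\dots,0$, recalling that $\ell_t\e_1\ne0$ and $\ell'_t\e_1\neq0$. We find that $X_i$ and $X'_i$ vanish before the instant
$$s_i:=s+q-i,$$
and are nonzero multiples of $\e_1$ at that instant.

\emph{Step 3: equal input-output maps.} For $i\in[0,q]$ put $u_i(t):=\ell_t\big(aX_i(t)-X_{i+1}(t)\big)$. By \eqref{split}, \eqref{chain} and \eqref{same}, $X_i$ and $X'_i$ solve
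\begin{equation}\label{forced}
\begin{split}
X(t+1)&=A_tX(t)+\e_1u(t),\\
X'(t+1)&=A'_tX'(t)+\e_1u(t),
\end{split}
\end{equation}
with the same input $u=u_i$. They vanish at time $s-1$, and their first entries coincide. The first nonzero value of $u_i$ occurs at time $s_i-1$. Hence $u_0,\dots,u_q$ form a basis of the real inputs on $[s-1,s+q-1]$. By linearity, for \emph{every} input, the two systems \eqref{forced}, started from zero at time $s-1$, have the same first entry on $[s,s+q]$.

\emph{Step 4: equal graphs and states.} Let $t\in[s+N-1,s+2N-3]$. By Lemma \ref{obs} ii), an input supported on $[t-N,t-1]$ can steer the first system in \eqref{forced} to any state at time $t$. Since $t-N\ge s-1$ and $t+N\le s+q$, Step 3 gives $\mathcal{B}_t\subseteq\mathcal{B}'_t$. Proposition \ref{first} and condition i) yield $L_t=L'_t$.

The two switching sequences thus agree at $N-1$ consecutive instants, starting from $s+N-1$. The original trajectories have the same output, so Lemma \ref{obs} i) gives $\x(s+N-1)=\x'(s+N-1)$.
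\end{proof}

\subsection{Trajectories can merge only at a few instants}

Proposition \ref{meet} does not prevent two trajectories from separating and meeting again infinitely often. To exclude this, we attach a linear constraint to each merger. For regular $L\ne L'$, define the row vector
$$f_{L,L'}:=\e_1^\top(\adj A_{L'})K(L'-L).$$
If $A_{L'}\x'=A_L\x$, then $A_{L'}(\x'-\x)=K(L'-L)\x$. Hence
\begin{equation}\label{merge}
A_{L'}\x'=A_L\x,\ \ x'_1=x_1\quad\Longrightarrow\quad f_{L,L'}\,\x=0 .
\end{equation}
By Lemma \ref{obs} iii), $f=f_{L,L'}$ is nonzero. As $f\one=0$, we have $f\x=f[J]\xi$ and $f[J]\ne0$. Also, $f$ has degree at most one in each gain, because this is true of $[\adj A_{L'}]_{1i}$, which does not involve $\kappa_i$.

We call an instant $t$ \emph{critical} if $f_{L_t,L'}[J]\,\xi(t)=0$ for some regular $L'\ne L_t$. Such an $L'$ is a \emph{witness} for $t$.

\begin{proposition}\label{count}
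A trajectory with $\x(0)\notin\langle\one\rangle$ has at most $N^5$ critical instants.
\end{proposition}

\begin{proof}
Fix finitely many critical instants, all in $[0,T-1]$, and a witness for each. The corresponding constraints are linear equations in $\xi(0)$, with coefficients in $\kk[\kappa]$ and with a nonzero real solution. They also have a nonzero solution in $\kk[\kappa]^n$. So we may assume that all the $\xi(t)$ are polynomial vectors.

Let $S$ be a set of three agents containing $1$. We call $t$ \emph{$S$-critical} if it has a witness with $(L')^S\ne L_t^S$. Every critical instant is $S$-critical for some $S$. Indeed, for regular $L$ the matrix $L+\e_1\e_1^\top$ has determinant $\det L[J]\ne0$, and block inversion gives
$$(L+\e_1\e_1^\top)^{-1}[S]=(L^S+\e_1\e_1^\top)^{-1}.$$
If $L\ne L'$, the two $N\times N$ inverses differ in some entry, and we choose $S$ to contain its two indices. There are at most $N^2/2$ sets $S$, so it suffices to prove the following.

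\smallskip
\emph{Claim. For regular $L_0,\dots,L_{T-1}$ of size $N\ge3$, a nonzero polynomial solution of \eqref{dis} has at most $2N^3$ $S$-critical instants in $[0,T-1]$.}
\smallskip

We use induction on $N$. Choose $m\notin S$ if $N>3$, and $m=3$ if $N=3$. Degrees and leading coefficients now refer to the variable $a:=\kappa_m$. We have
$$D_t=E_t-a\,\e_m\rho_t,\qquad \rho_t:=L_t[m,J],$$
with $E_t$ independent of $a$. Let $\z(t)\neq 0$ be the leading coefficient of $\xi(t)$. Let $\tau$ be the first instant in $[0,T-1]$ with $\rho_\tau\z(\tau)\ne0$, and put $\tau=T$ if there is none.

\emph{Instants $t\ge\tau$.} If $\rho_s\z(s)\ne0$, then $\z(s+1)$ is a nonzero multiple of $\e_m$, and $\rho_{s+1}\e_m\ne0$. Hence
\begin{equation}\label{fast}
\rho_s\z(s)\ne0\qquad\text{for all }s\in[\tau,T-1].
\end{equation}
Let $t\ge\tau$ be critical, with witness $L'$. For $s\in[\tau,t]$ set
$$g(s):=f_{L_t,L'}[J]\,D_{t-1}\cdots D_s .$$
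These rows are nonzero, $g(s)\xi(s)=0$, and $\deg g(t)\le1$. Suppose that $\deg g(s)\ge2$ for some $s$, and take the largest such $s$. Since $g(s)=g(s+1)D_s$, the leading coefficient of $g(s)$ is a nonzero multiple of $\rho_s$. By \eqref{fast}, $g(s)\xi(s)\ne0$, a contradiction. So all the $g(s)$ have degree less than $2$. The transposed case of Lemma \ref{growth}, in reversed time, gives $t-\tau<4n^2$. There are thus at most $4n^2$ critical instants $t\ge\tau$.

\emph{The dynamics before $\tau$.} Let $\hat\z(t)$ be $\z(t)$ without the entry of index $m$, and put $\hat J:=J\setminus\{m\}$. For $t<\tau$, the equation $\rho_t\z(t)=0$ expresses that entry in terms of $\hat\z(t)$. So $\hat\z(t)\ne0$, and
\begin{equation}\label{kron}
L_t[i,J]\,\z(t)=(L_t/m)[i,\hat J]\,\hat\z(t),\qquad i\ne m .
\end{equation}
Let $\delta=\deg\xi(t)$. Then $\deg\xi(t+1)\le\delta$. By \eqref{kron}, the coefficient of $a^\delta$ in $\xi(t+1)[\hat J]$ is $D_{L_t/m}\hat\z(t)\ne0$, where the reduced network keeps the gains $\kappa_i$, $i\ne m$. Therefore $\deg\xi(t)$ is constant on $[0,\tau]$, and
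\begin{equation}\label{red}
\hat\z(t+1)=D_{L_t/m}\,\hat\z(t),\qquad t<\tau .
\end{equation}

\emph{Instants $t<\tau$, for $N=3$.} Let $t$ be critical, with constraint $f_2\xi_2(t)+f_3\xi_3(t)=0$. Then $\xi(t)=h\,[f_3\ \ {-f_2}]^\top$ for some nonzero $h\in\kk(\kappa)$. The sequence $\xi(s)/h$, $s\in[t,\tau]$, is a polynomial solution of \eqref{dis}. Its degree is constant, and is at most one at $s=t$. Lemma \ref{growth} gives $\tau-t<16$. In total there are at most $15+16\le 2\cdot3^3$ critical instants.

\emph{Instants $t<\tau$, for $N>3$.} Let $t$ be $S$-critical with witness $L'$, and write $L=L_t$, $\z=\z(t)$. By Cramer's rule, $f_{L,L'}[J]\xi(t)$ is the determinant of $A_{L'}$ with its first column replaced by $K(L'-L)\binom{0}{\xi(t)}$. This determinant is zero, and so is its coefficient of $a^{\delta+1}$. Since $L[m,J]\z=0$, that coefficient is the determinant of the matrix whose row $m$ is
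$$\big[\,L'[m,J]\z\quad -L'[m,J]\,\big]$$
and whose row $i\ne m$ is
$$\big[\,\kappa_i(L'-L)[i,J]\z\quad A_{L'}[i,J]\,\big].$$
Take the Schur complement with respect to the $(m,m)$ entry $-[L']_{mm}\ne0$. By \eqref{kron}, its row $i$ is
$$\big[\,\kappa_i(L'/m-L/m)[i,\hat J]\,\hat\z\quad A_{L'/m}[i,\hat J]\,\big].$$
By Cramer's rule again, $f_{L/m,L'/m}[\hat J]\,\hat\z=0$. Moreover, $(L'/m)^S=(L')^S\ne L^S=(L/m)^S$. So $t$ is $S$-critical for the nonzero polynomial solution \eqref{red} of a network with $N-1$ agents.

By induction, the total number of $S$-critical instants is at most $2(N-1)^3+4(N-1)^2\le2N^3$. This proves the Claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

i) $\Rightarrow$ iv). Let $t$ be $W$-ambiguous, and take a second trajectory as in Definition 2. By Proposition \ref{meet}, applied on $[t+1,t+W]$, there is a first instant $s+1\in[t+1,t+W]$ with $\x(s+1)=\x'(s+1)$. The pairs $(L_s,\x(s))$ and $(L'_s,\x'(s))$ differ, by hypothesis if $s=t$ and by minimality otherwise. They lead to the same state and $A_s$ is nonsingular, so $L'_s\ne L_s$. By \eqref{merge}, $s$ is critical. Thus every $W$-ambiguous instant lies in $[s-W+1,s]$ for some critical $s$, and Proposition \ref{count} applies.

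iv) $\Rightarrow$ ii). If $L\ne L'$ are not discernible, then some non-consensus trajectory with $L_t\equiv L$ is $W$-ambiguous at every instant.

i) $\Rightarrow$ iii). Fix $t$ and two sequences $L_0,\dots,L_{t+n}$ and $L'_t,\dots,L'_{t+n}$ in $\LL$, with $L'_t\ne L_t$. The linear map $\x(0)\mapsto(y(t),\dots,y(t+N))$ is onto $\mathcal{B}_t$, and $\mathcal{B}_t\not\subseteq\mathcal{B}'_t$ by Proposition \ref{first}. So the preimage of $\mathcal{B}'_t$ is a proper subspace of $\R^N$. Let $\mathcal{N}$ be the union of these countably many subspaces.

ii) $\Rightarrow$ i) and iii) $\Rightarrow$ i). If $L\ne L'$ have the same principal minors, then $A_L$ and $A_{L'}$ have the same characteristic polynomial. By Lemma \ref{obs}, both are observable from agent $1$. The outputs of either time-invariant network are then exactly the solutions of the same recurrence of order $N$. Every output of one is an output of the other, so both ii) and iii) fail. \hfill$\square$

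\section{Application to edge disconnections}

Condition i) of Theorem \ref{main} involves neither the gains nor the position of the sensor. It is automatic in the main cases of interest.

\begin{proposition}\label{cases}
Under Assumption 1, condition i) of Theorem \ref{main} holds in each of the following cases:
\begin{itemize}
\item[a)] all members of $\LL$ are symmetric, that is, the graphs are undirected, with arbitrary weights;
\item[b)] each member is obtained from one directed graph, with arbitrary weights, by removing at most one edge;
\item[c)] each member is obtained from one directed graph by removing any set of edges, and at each agent distinct sets of incoming edges have distinct total weights.
\end{itemize}
\end{proposition}

\begin{proof}
a) The principal minors of orders one and two determine $[L]_{ij}^2$, and $[L]_{ij}\le0$ for $i\ne j$.

b) If two members miss edges that enter different agents, their diagonals differ. Otherwise, two distinct members $L,L'$ differ in a single row $h$. Treat the gains as indeterminates. Expanding along that row and using Lemma \ref{obs} iii),
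$$\chi_L-\chi_{L'}=\kappa_h\e_h^\top(L'-L)(\adj A_L)\e_h\ne0 .$$

c) The diagonal of $L$ determines the edge set.
\end{proof}

In case b) the missing edge may change at every step. In case a) no nominal graph is needed. For instance, $\LL$ may contain all connected undirected graphs on $[1,N]$ with rational weights.

For directed graphs, generic weights can take the place of individual gains.

\begin{corollary}\label{common}
Fix a strongly connected directed graph with $N\ge3$ nodes and a common gain $\bar\kappa>0$, so that $K=\bar\kappa I_N$. For almost all edge weights, properties iii) and iv) of Theorem \ref{main} hold for the family of all strongly connected spanning subgraphs, whichever agent is measured.
\end{corollary}

\begin{proof}
For almost all weights, the numbers $\bar\kappa w_{ij}$ are algebraically independent over $\mathbb{Q}$. For each $i$ choose an incoming edge $(j_i,i)$. The network is unchanged if we use the gains $\kappa_i=\bar\kappa w_{ij_i}$ and the weights $w_{ij}/w_{ij_i}$. The new gains and the new weights with $j\ne j_i$ are again algebraically independent. Hence Assumption 2 and case c) of Proposition \ref{cases} hold.
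\end{proof}

\begin{remark}
Theorem \ref{main} answers the question in the Introduction. Assume its hypotheses and condition i), and let the initial state be outside $\langle\one\rangle$. Suppose that an opponent, who may know and even choose this state, keeps the measured signal equal to some output of the healthy network. Then the graph differs from the healthy one during at most $36N^{11}$ steps in total.
\end{remark}

\begin{remark}\label{sharp}
Three features of the theorem cannot be improved.

1) Fewer samples do not suffice in iii). By Lemma \ref{obs}, any $N$ consecutive samples are compatible with every switching sequence.

2) Exceptional instants are needed in iv). Suppose $L,L'\in\LL$ differ by one edge $(r,h)$, let $L_t\equiv L$, and prescribe any $N-2$ instants. Requiring $x_r=x_h$ at those instants gives $N-2$ linear equations in $\xi(0)\in\R^{N-1}$. For any nonzero solution, all the prescribed instants are ambiguous, whatever the delay.

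3) Strong connectivity is necessary for iv) to hold for every position of the sensor. If in some candidate graph an agent has no path to the measured one, its state is invisible for as long as that graph is active.
\end{remark}

\begin{remark}
On a finite horizon, transcendental gains are not needed. Let $\LL$ be finite and satisfy Assumption 1 and condition i), and fix $T$. Whether some non-consensus trajectory is $W$-ambiguous at a given set of instants in $[0,T]$ is decided by the ranks of finitely many matrices over $\kk[\kappa]$. Outside a proper algebraic set, these ranks are the same as under Assumption 2. So the bound in iv), restricted to $[0,T]$, holds on an open dense set of gains, which depends on $T$.
\end{remark}

\section{An illustrative example}

We show that, without Assumption 2, discernibility does not imply identification of intermittent faults. Let $N=3$ and $\LL=\{L,\bar L\}$, with
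$$L=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&-\frac12&\frac32\end{bmatrix},\qquad
\bar L=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix}.$$
The directed cycle $\bar L$ results from $L$ by disconnecting the edge $(2,3)$. Take $K=\frac12I_3$.

Both networks are observable from agent $1$. The nonzero eigenvalues of $L$ and $\bar L$ are the roots of $\mu^2-\frac72\mu+\frac72$ and of $\mu^2-3\mu+3$, respectively. These polynomials are coprime, so the two networks are discernible from agent $1$ \cite[Prop.~9]{PV}.

Now start from $\x(0)=[2\ \ {-1}\ \ {-1}]^\top$ and apply $\bar L$. We get
$$\x(1)=\tfrac12\begin{bmatrix}1\\-2\\1\end{bmatrix},\quad
\x(2)=\tfrac14\begin{bmatrix}-1\\-1\\2\end{bmatrix},\quad
\x(3)=-\tfrac18\x(0).$$
Thus $x_2(t)=x_3(t)$ whenever $t$ is a multiple of $3$. At each such instant the edge $(2,3)$ can be restored or not, with no effect on the state. Infinitely many instants are ambiguous, and they would remain so if all three agents were measured.

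By Theorem \ref{main} and Proposition \ref{cases} b), almost every perturbation of the three gains, however small, removes this phenomenon for all non-consensus initial states and all fault sequences at once. For almost every initial state, four consecutive samples of agent $1$ then reveal whether the edge was present at the first of them.

\section{Conclusions}

We have characterised when arbitrarily intermittent topology changes can be identified from exact measurements of one agent, in a consensus network that has generic gains and stays strongly connected. The condition is that the candidate Laplacians have distinct principal minors, and it coincides with the condition for discernibility of permanent changes. Under it, every non-consensus trajectory has a number of ambiguous instants bounded by a polynomial in $N$.

Several questions remain open. The bound $36N^{11}$ is far from the lower bound $N-2$ of Remark \ref{sharp}, and we do not expect it, or the delay $36N^6$, to be sharp. For finite $\LL$ the graph can be recovered by testing every switching sequence on the window, but we have no efficient algorithm. Since the disagreement decays, an analysis with noise would have to consider finite horizons or persistent inputs. Finally, our proofs do not cover higher-order agents, or undirected networks with a common gain.

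\section*{Appendix: A technical lemma}

The next lemma shows that the degree of a polynomial solution in any one gain cannot stay small for long. Its proof reduces each step of the switched system to a time-invariant recursion.

\begin{lemma}\label{growth}
Let $L_0,\dots,L_{T-1}$ be regular and $m\in[1,N]$. Let $\zeta(0),\dots,\zeta(T)$ be nonzero vectors in $\F_m[\kappa_m]^n$, of degree less than $d$ in $\kappa_m$. Suppose that either $\zeta(t+1)=D_t\zeta(t)$ for all $t$, or $\zeta(t+1)=D_t^\top\zeta(t)$ for all $t$. Then $T<(nd)^2$.
\end{lemma}

\begin{proof}
Choose $p\ne m$, and set $a:=\kappa_m$, $b:=\kappa_p$ and $r:=nd$. Let $\kk'$ be the field generated over $\kk$ by the ratios $\kappa_i/b$, $i\ne m$. Then $\F_m=\kk'(b)$, and $a,b$ are algebraically independent over $\kk'$. We can write
$$D_t=I_n-aR_t-bM_t,\qquad R_t,M_t\in(\kk')^{n\times n}.$$
We need two facts.

(A) \emph{$M_t$ is nonsingular.} It represents $\tilde KL_t$ modulo $\langle\one\rangle$, where $\tilde K$ is $K/b$ with the $m$-th diagonal entry replaced by $0$. If $\tilde KL_t\x\in\langle\one\rangle$, this vector is zero, since its $m$-th entry is. So $L_t(\x-x_m\one)$ vanishes outside position $m$, and regularity gives $\x=x_m\one$.

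(B) \emph{For no $\beta$ in the algebraic closure of $\kk'$ is $\det(I_n-aR_t-\beta M_t)$ the zero polynomial in $a$.} Write $\chi_{L_t}=\chi_0+a\chi_1$. By Lemma \ref{irr}, $\chi_0$ and $\chi_1$ are coprime in the unique factorisation domain $\kk[\kappa_i:i\ne m]$. They remain coprime in its localisation $\kk'[b,b^{-1}]$, obtained by inverting the nonzero homogeneous polynomials. Since $\chi_0=1$ at $b=0$, they are coprime in $\kk'[b]$, and have no common root.

Both facts are preserved by transposition, so it suffices to treat $\zeta(t+1)=D_t\zeta(t)$. After multiplying by a common denominator in $\kk'[b]$, we may assume that $\zeta(t)\in\kk'[a,b]^n$. The coefficients of $1,a,\dots,a^{d-1}$ in the entries of $\zeta(t)$ are $r$ polynomials in $b$. Let $V_t(j)\subset\kk'[b]$ be the $\kk'$-span of their products with $1,b,\dots,b^{j-1}$. We claim that
\begin{equation}\label{incl}
V_t(r+1)\subseteq V_{t+1}(r).
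\end{equation}

Let $\lambda$ be a $\kk'$-linear functional on $\kk'[b]$ that vanishes on $V_{t+1}(r)$. Apply it to the coefficient of each power of $a$, and set $\vv_i:=\lambda(b^i\zeta(t))$, $i\in[0,r]$. These vectors lie in the $r$-dimensional $\kk'$-space of vectors in $\kk'[a]^n$ of degree less than $d$. For $i<r$,
$$0=\lambda(b^i\zeta(t+1))=(I_n-aR_t)\vv_i-M_t\vv_{i+1}.$$
By (A), $\vv_i=C^i\vv_0$ with $C:=M_t^{-1}(I_n-aR_t)$. The $r+1$ vectors $\vv_i$ are linearly dependent over $\kk'$, so $\psi(C)\vv_0=0$ for some nonzero polynomial $\psi$ over $\kk'$. By (B), $\det(C-\beta I_n)\ne0$ for each root $\beta$ of $\psi$. Hence $\psi(C)$ is nonsingular, and all the $\vv_i$ are zero. Thus $\lambda$ vanishes on $V_t(r+1)$, which proves \eqref{incl}.

Since $\zeta(t)\ne0$, the space $V_t(r+1)$ contains a polynomial of higher degree than any in its subspace $V_t(r)$. By \eqref{incl}, $\dim V_{t+1}(r)\ge\dim V_t(r)+1$. Therefore
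$$T<\dim V_T(r)\le r^2. \qedhere$$
\end{proof}

\end{document}
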